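# Follow-the-Perturbed-Leader with Best-of-Both-Worlds Guarantees from Loss Differences Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether Follow-the-Perturbed-Leader (FTPL) needs the losses of the base-arms it selects in an $m$-set semi-bandit problem, or only their differences. For $m=1$ the differences carry no information. We show that they suffice for every $m\ge2$, and more generally for every matroid of rank $m\ge2$. With the usual Fréchet or Pareto perturbation and a new resampling estimator, FTPL achieves $O(\sqrt{mdT})$ adversarial regret for $T\ge\log^2d$ and $O(\sum_i\log T/\Delta_i+md/\Delta)$ stochastic regret. The losses may be shifted by an arbitrary common amount in each round, and one noisy comparison per selected base-arm is enough. The leading terms are those known under ordinary semi-bandit feedback, and the second-order term improves the known $O(m^3d/\Delta)$ for FTPL. The proof rests on a structural theorem: for any matroid and any independent scores, the co-selection graph of the maximum-weight basis has spectral gap at least $1/13$. For $m$-sets, the worst-case second eigenvalue is $\Theta(1/\sqrt m)$.

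## 1 Introduction

In a combinatorial semi-bandit problem, a learner repeatedly picks an action $a_t\in\mathcal A\subset\{0,1\}^d$, pays $\langle\ell_t,a_t\rangle$, and sees the coordinates of $\ell_t$ that it picked. Performance is measured by the pseudo-regret against the best fixed action. The basic example is the $m$-set problem, where any $m$ of the $d$ base-arms may be chosen.

For $m$-sets with $m\le d/2$, the optimal regret is of order $\sum_i\log T/\Delta_i$ in the stochastic setting and $\sqrt{mdT}$ in the adversarial setting. Zimmert et al. (2019) attained both rates with one policy, which is called a Best-of-Both-Worlds (BOBW) guarantee.

FTPL avoids their convex optimization step. It plays the best action for randomly perturbed loss estimates, which it builds by geometric resampling (GR; Neu and Bartók, 2016). Its BOBW guarantee was proved for $m=1$ by Honda et al. (2023) and Lee et al. (2024). Zhan et al. (2025) came close for $m$-sets. Chen et al. (2026) then obtained $O(\sqrt{mdT})$ and $O(\sum_i\log T/\Delta_i+m^3d/\Delta)$, and Chen and Honda (2026) extended these bounds to matroids.

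Since all actions have the same size, adding a common constant to the losses changes neither the regret nor the perturbed leader. The GR estimator lacks this invariance, and its variance grows with the common level of the losses. That level can be large, as when a daily fluctuation affects all displayed items at once. It can also be unobservable, as when the items are only compared with each other. This raises a question that has no analogue for $m=1$.

> Can FTPL keep its action rule and its BOBW guarantee if it sees only the differences between the losses of the base-arms it selected?

The obstacle is that differences are observed only between base-arms selected together. The answer therefore depends on the joint law of the action. FTPL does not choose this law, and the analyses above control its marginals.

**Contribution of This Paper and Closely Related Work.** We answer the question affirmatively for every matroid of rank at least two.

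- The co-selection graph of a maximum-weight basis with independent scores always has a constant spectral gap (Theorem 1). For $m$-sets we find the worst-case order of its second eigenvalue (Proposition 2).
- We introduce *relayed geometric resampling* (RGR), which passes each observation along a short random walk on this graph. It recovers the loss vector up to a common shift, with variance of the same order as GR (Lemma 3).
- FTPL with RGR has the BOBW guarantee, with second-order term $O(md/\Delta)$ (Theorems 4 and 5). In particular, semi-bandit regret scales with the within-round range of the losses as soon as $m\ge2$ (Corollary 6).

For $m=1$, Gerchinovitz and Lattimore (2016) showed that such scaling is impossible. Cesa-Bianchi and Shamir (2018) recovered it using side information. Thune and Seldin (2018) recovered it using one free extra observation per round, without knowing the range. We assume that a bound on the range is known, but every observation is paid for.

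Utility-based dueling bandits also use differences (Ailon et al., 2014), and Zimmert and Seldin (2021) gave a BOBW policy for them. There the comparator is a single arm, and the two played arms can be drawn independently and may coincide. Cesa-Bianchi and Papini (2026) study adversarial $m$-sets with a winner drawn in proportion to its reward, an observation that is not shift-invariant.

For bases drawn with probability proportional to a product of weights, a spectral gap follows from log-concavity (Anari et al., 2019). The law of FTPL is not of that form, and it can have strong positive correlations (Appendix B). Inverting an operator by a simulated Neumann series is the idea behind matrix geometric resampling (Neu and Olkhovskaya, 2020). In RGR, the length of the series does not depend on the smallest selection probability.

## 2 Problem Setup

Let $\mathcal A$ be the family of bases of a loopless matroid on $[d]$ of rank $m$, where $2\le m<d$. The $m$-set problem is the case of the uniform matroid. We identify a basis $A$ with its indicator vector $a$, and write $\bar x(A)=|A|^{-1}\sum_{i\in A}x_i$.

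In round $t$, the environment chooses $\ell_t\in\mathbb R^d$ with
$$\max_{i,j}|\ell_{t,i}-\ell_{t,j}|\le1 .$$
The learner simultaneously chooses $A_t\in\mathcal A$. It then receives *relative feedback*: for each $j\in A_t$, a number $o_{t,j}\in[0,1]$ such that
$$\mathbb E[o_{t,j}\mid\text{past},\ell_t,A_t]=\tfrac12\bigl(1+\ell_{t,j}-\bar\ell_t(A_t)\bigr).\tag{1}$$
The numbers $o_{t,j}$ of one round may be arbitrarily dependent.

A learner who sees the differences within $A_t$ can compute the right-hand side of (1). Alternatively, $o_{t,j}$ can indicate that $j$ lost one duel against a uniformly drawn $k\in A_t$, where $j$ loses with probability $(1+\ell_{t,j}-\ell_{t,k})/2$.

The pseudo-regret is
$$\mathcal R(T)=\max_{a^*\in\mathcal A}\mathbb E\Bigl[\sum_{t=1}^T\langle\ell_t,a_t-a^*\rangle\Bigr].$$
Neither it nor (1) changes under a common shift of $\ell_t$. In the analysis we therefore assume $\ell_t\in[0,1]^d$.

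In the *adversarial setting*, $\ell_t$ may depend arbitrarily on the past. In the *stochastic setting*, there is $\mu\in\mathbb R^d$ with $\mathbb E[\ell_{t,i}-\ell_{t,j}\mid\text{past}]=\mu_i-\mu_j$ for all $i,j,t$. This includes i.i.d. losses with adversarial common shifts. In this setting we assume that the minimizer $A^*$ of $\langle\mu,a\rangle$ is unique, and put
$$\Delta_i=\min_{A\ni i}\langle\mu,a-a^*\rangle\quad(i\notin A^*),\qquad \Delta=\min_{i\notin A^*}\Delta_i\in(0,1].$$

Throughout, $C$ denotes a universal constant that may change from line to line, and $O(\cdot)$ hides only such constants.

### 2.1 Follow-the-Perturbed-Leader

For scores $Y\in\mathbb R^d$ without ties, let $A(Y)$ be the basis of maximum total score. FTPL keeps a cumulative estimate $\hat L_t=\sum_{s<t}\hat\ell_s$ and plays
$$A_t=A(r_t-\lambda_t),\qquad\lambda_t=\eta_t\hat L_t .$$
The coordinates of $r_t$ are i.i.d. from the Fréchet or the Pareto distribution of shape 2. Their distribution functions are $F(x)=e^{-1/x^2}$ for $x>0$ and $F(x)=1-x^{-2}$ for $x\ge1$, respectively. We write $\phi_i(\lambda)=\mathbb P[i\in A(r-\lambda)]>0$ and $w_t=\phi(\lambda_t)$.

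### 2.2 Geometric Resampling and the Co-Selection Walk

Let $A$ be a random basis with marginals $w_i=\mathbb P[i\in A]>0$. Its *co-selection walk* is the Markov kernel
$$\Pi(i,j)=\frac1m\,\mathbb P[j\in A\mid i\in A].$$
One step from $i$ draws $A$ conditioned on containing $i$ and moves to a uniform element of $A$.

The kernel is self-adjoint for $\langle x,y\rangle_w=\sum_iw_ix_iy_i$. It is positive semidefinite because $\langle x,\Pi x\rangle_w=m\,\mathbb E[\bar x(A)^2]$. Let $\rho(\Pi)$ be its largest eigenvalue on $\{x:\langle w,x\rangle=0\}$.

GR multiplies the observation of base-arm $j$ by the number of fresh actions drawn until one contains $j$. This number has mean $1/w_j$. Dropping the index $t$, set $u_j=2o_j$ for $j\in A$ and $u_j=0$ otherwise. By (1),
$$\mathbb E[u_j]=w_j\bigl(1+\ell_j-(\Pi\ell)_j\bigr).\tag{2}$$
Thus GR applied to relative feedback estimates $(I-\Pi)\ell$ up to a constant, rather than $\ell$. The following theorem shows that $I-\Pi$ can always be inverted stably modulo constants.

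**Theorem 1.** *Let $Y_1,\dots,Y_d$ be independent with arbitrary continuous distributions, and let $A=A(Y)$ in a matroid of rank $m\ge2$. For every $x\in\mathbb R^d$,*
$$m\operatorname{Var}[\bar x(A)]\le12\,\mathbb E\Bigl[\sum_{i\in A}(x_i-\bar x(A))^2\Bigr].\tag{3}$$
*Consequently, the co-selection walk on $\{i:w_i>0\}$ satisfies $\rho(\Pi)\le12/13$.*

**Proposition 2.** *For $m$-sets, $\rho(\Pi)\le12/\sqrt m$ under the same assumptions. There is a universal $c>0$ such that, for every $m\ge2$ and either perturbation distribution, some $d$ and $\lambda$ give $\rho(\Pi)\ge c/\sqrt m$ for $A(r-\lambda)$.*

The proofs are in Section 5.1 and Appendix B.

### 2.3 Relayed Geometric Resampling

The action on which GR stops has the law of $A$ conditioned on containing $j$. GR discards this action. RGR uses it to take one step of $\Pi$, and then continues from the new base-arm.

> **Algorithm 1: Relayed Geometric Resampling**
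>
> **Input:** played action $A$, feedback $(o_j)_{j\in A}$, vector $\lambda$, integer $n$.
>
> Set $\hat\ell=0$. For each $j\in A$, run $n$ independent *relays*. A relay sets $J=j$ and repeats the following $n$ times.
>
> 1. Draw fresh actions $A'=A(r'-\lambda)$ until $J\in A'$. Let $M$ be the number of draws.
> 2. Add $2o_jM/n$ to $\hat\ell_J$.
> 3. Replace $J$ by a uniform element of the last $A'$.
>
> **Output:** $\hat\ell$.

For $n=1$ this is GR. The next lemma, proved in Section 5.2, describes a single round. Its expectations are conditional on the past and on $\ell$.

**Lemma 3.** *The output of RGR is nonnegative and satisfies the following.*

1. $\mathbb E[\hat\ell]=n\mathbf 1+\ell-\Pi^n\ell$.
2. *For the scalar $b=\frac nm\sum_ju_j\in[0,2n]$ and every $i$, we have $\mathbb E[(\hat\ell_i-b)^2]\le C/w_i$.*
3. *If $w_i\ge3/4$, then $\mathbb E[\hat\ell_i^3]\le Cn^3$.*
4. *The expected number of resampled actions is $dn^2$.*

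In round $t$ we use
$$n_t=\lceil39\log(dt)\rceil,\qquad\frac1{\eta_t}=\sqrt t+78\log(dt)+2 ,\tag{4}$$
so that $2n_t\eta_t\le1$. A round then needs $O(d\log^2(dt))$ runs of the greedy algorithm on average.

For $m$-sets, RGR can be combined with the conditional resampling of Chen et al. (2026). The average time per round becomes $O(md(\log(d/m)+1)\log^2(dt))$, as shown in Appendix C.

## 3 Regret Bounds

Both theorems concern the same policy: FTPL with RGR, the parameters (4), and either perturbation distribution. They hold under relative feedback for every matroid of rank $m\ge2$.

**Theorem 4.** *In the adversarial setting,*
$$\mathcal R(T)=O\bigl(\sqrt{md}\,(\sqrt T+\log d)\bigr).$$

**Theorem 5.** *In the stochastic setting,*
$$\mathcal R(T)=O\Bigl(\sum_{i\notin A^*}\frac{\log T}{\Delta_i}+\frac{md}{\Delta}\Bigr).$$

Semi-bandit feedback can simulate relative feedback, so all semi-bandit lower bounds apply. In particular, the leading terms are optimal for $m$-sets with $m\le d/2$ (see Zimmert et al., 2019). The condition $m\ge2$ is necessary: for $m=1$ the feedback may be the constant $1/2$, and the worst-case regret is linear.

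Applying the theorems to $\ell_t/\varepsilon$ gives the following consequence for ordinary semi-bandits.

**Corollary 6.** *Let $m\ge2$, and suppose that $\max_{i,j}|\ell_{t,i}-\ell_{t,j}|\le\varepsilon$ for all $t$, with $\varepsilon$ known. Then one policy has adversarial regret $O(\varepsilon\sqrt{mdT})$ for $T\ge\log^2d$, and stochastic regret $O(\varepsilon^2\sum_{i\notin A^*}\log T/\Delta_i+\varepsilon^2md/\Delta)$. No bound on the losses themselves is required.*

By contrast, for $m=1$ and losses in $[0,1]$, the worst-case regret remains $\Omega(\sqrt{dT})$ even when $\varepsilon$ is of order $\sqrt{d/T}$ (Gerchinovitz and Lattimore, 2016).

## 4 Regret Analysis

This section proves Theorem 4 from Theorem 1 and Lemma 3, and prepares the tools for Theorem 5.

### 4.1 General Tools for Analysis

By the greedy algorithm, $i\in A(Y)$ if and only if $i\notin\operatorname{span}\{j:Y_j>Y_i\}$. This has two consequences.

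- **(G1)** A selected base-arm stays selected when its own score is unchanged and the other scores are lowered.
- **(G2)** If $Y$ and $Y'$ differ in one coordinate, then $|A(Y)\cap A(Y')|\ge m-1$. Indeed, if $Y'_j>Y_j$, then (G1) gives $A(Y')\setminus\{j\}\subset A(Y)$.

Let $S=1-F$, and let $f$ be the density. For $Y=r-\lambda$, define
$$\theta_i=\lambda_i+\max_{\text{circuits }\Gamma\ni i}\ \min_{j\in\Gamma\setminus\{i\}}Y_j,\qquad X_i=S(\theta_i),$$
where an empty maximum is $-\infty$. The threshold $\theta_i$ is independent of $r_i$, and $i$ is selected exactly when $r_i>\theta_i$. Hence
$$\phi_i(\lambda+se_i)=\mathbb E[S(\theta_i+s)],\qquad w_i=\mathbb E[X_i].\tag{5}$$

Both perturbation distributions satisfy, for $x\in\mathbb R$ and $s\ge0$,
$$\frac{1}{2(x\vee1)^2}\le S(x)\le\frac1{(x\vee1)^2},\qquad f(x)\le2S(x)^{3/2},\qquad S(x-s)\le(1+s)^2S(x).\tag{6}$$
The first two statements are immediate for Pareto. For Fréchet they follow from $\frac12(v\wedge1)\le1-e^{-v}\le v\wedge1$ and $1-e^{-v}\ge ve^{-v/2}$, with $v=x^{-2}$. The second statement shows that $S^{-1/2}$ is 1-Lipschitz. Since $S^{-1/2}\ge1$, the third follows.

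Finally, let $\Phi(\lambda)=\mathbb E[\max_a\langle a,r-\lambda\rangle]$. This function is convex with subgradient $-\phi(\lambda)$. Its Bregman divergence is
$$D_\lambda(y)=\Phi(\lambda+y)-\Phi(\lambda)+\langle\phi(\lambda),y\rangle .$$
All bases have size $m$, so $D_\lambda(y+c\mathbf 1)=D_\lambda(y)$ for every scalar $c$.

### 4.2 Regret Decomposition

We use the usual split into a stability term and a penalty term, together with a bound on the bias of RGR. Fix the comparator $a^*$, and put $1/\eta_0=0$ and $P_t=\mathbb E[\langle r_t,a_t-a^*\rangle\mid\hat L_t]$.

**Lemma 7.**
$$\mathcal R(T)\le\sum_{t=1}^T\mathbb E\Bigl[\frac{D_{\lambda_t}(\eta_t\hat\ell_t)}{\eta_t}+\Bigl(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Bigr)P_t\Bigr]+5 .$$

*Proof.* Let $\Psi_t(L)=\mathbb E_r[\max_a\langle a-a^*,r/\eta_t-L\rangle]\ge0$. By the definition of $D$,
$$\langle w_t-a^*,\hat\ell_t\rangle=\eta_t^{-1}D_{\lambda_t}(\eta_t\hat\ell_t)+\Psi_t(\hat L_t)-\Psi_t(\hat L_{t+1}).$$
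Substituting the maximizer for $\Psi_t(\hat L_t)$ into $\Psi_{t-1}(\hat L_t)$ gives
$$\Psi_t(\hat L_t)-\Psi_{t-1}(\hat L_t)\le(\eta_t^{-1}-\eta_{t-1}^{-1})P_t .$$
Since $\Psi_0(0)=0$, summing shows that $\sum_t\mathbb E\langle w_t-a^*,\hat\ell_t\rangle$ is at most the sum in the statement.

It remains to replace $\hat\ell_t$ by $\ell_t$. Let $\beta_t=\Pi_t^{n_t}\ell_t-\frac1m\langle w_t,\ell_t\rangle\mathbf 1$. Then $\langle w_t,\beta_t\rangle=0$, so Lemma 3(1) gives
$$\mathbb E\langle w_t-a^*,\ell_t-\hat\ell_t\rangle=-\mathbb E\langle a^*,\beta_t\rangle .$$
By Theorem 1 and (4),
$$\sqrt{w_{t,i}}\,|\beta_{t,i}|\le\|\beta_t\|_{w_t}\le(12/13)^{n_t}\sqrt m\le(dt)^{-3}\sqrt m .$$

The base-arm with the highest score is always selected, and $\lambda_t\ge0$. Hence (6) gives
$$w_{t,i}\ge S(\lambda_{t,i}+2\sqrt d)\ \mathbb P\Bigl[\max_{j\ne i}r_j\le2\sqrt d\Bigr]\ge\tfrac14(\lambda_{t,i}+2\sqrt d)^{-2}.$$
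Lemma 3(1) also gives $\mathbb E[\lambda_{t,i}]\le\eta_t\,t\,(n_t+1)\le t$. Therefore
$$\mathbb E|\langle a^*,\beta_t\rangle|\le\frac{2m^{3/2}(t+2\sqrt d)}{(dt)^3}\le\frac3{t^2},$$
and these terms sum to less than 5. ∎

### 4.3 Stability Term

Let $Q_i=\mathbb E[X_i^{3/2}]/\mathbb E[X_i]$. Up to a constant factor, this is the ratio $J_i/I_i$ studied by Chen et al. (2026).

**Lemma 8.** *For every $\lambda$, we have $\sum_iQ_i\le C\sqrt{md}$.*

This bound is due to Chen et al. (2026) for $m$-sets and to Chen and Honda (2026) for matroids. Appendix A gives a short independent proof.

Define $\delta_i(s)=s\,(\phi_i(\lambda)-\phi_i(\lambda+2se_i))$. In a given round, let $y=\eta(\hat\ell-b\mathbf 1)$, with $b$ as in Lemma 3. By (4), we have $y_i\ge-1$ for all $i$.

**Lemma 9.** *We have $D_\lambda(\eta\hat\ell)\le\sum_i\delta_i(y_i)$. Moreover, $\mathbb E[\delta_i(y_i)\mid\text{past}]\le C\eta^2Q_i$ for every $i$.*

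*Proof.* Suppose that all coordinates of $v$ have the same sign. By (G1), $\phi_i$ is nondecreasing in $\lambda_j$ for $j\ne i$. Together with the convexity of $\Phi$, this gives
$$D_\lambda(v)\le\langle v,\phi(\lambda)-\phi(\lambda+v)\rangle\le\sum_iv_i\bigl(\phi_i(\lambda)-\phi_i(\lambda+v_ie_i)\bigr).$$
Write $y=y^+-y^-$ for the positive and negative parts. Shift invariance and convexity give
$$D_\lambda(\eta\hat\ell)=D_\lambda(y)\le\tfrac12D_\lambda(2y^+)+\tfrac12D_\lambda(-2y^-)\le\sum_i\delta_i(y_i).$$

For $s\ge-2$, (6) gives $f(\theta_i+s)\le54X_i^{3/2}$. By (5), it follows that $\delta_i(y_i)\le108\,y_i^2\,\mathbb E[X_i^{3/2}]$. Now apply Lemma 3(2). ∎

### 4.4 Penalty Term

**Lemma 10.** *We have $P_t\le2\sum_{i\notin A^*}\sqrt{w_{t,i}}\le2\sqrt{md}$.*

*Proof.* Since $r\ge0$, we have $P_t\le\sum_{i\notin A^*}\mathbb E[r_ia_i]$. For every $z>0$,
$$\mathbb E[r_ia_i]\le zw_{t,i}+\mathbb E[(r_i-z)^+]\le zw_{t,i}+1/z .$$
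Take $z=w_{t,i}^{-1/2}$. The last inequality of the lemma is Cauchy–Schwarz. ∎

### 4.5 Proof of Theorem 4

Lemmas 7–10 give
$$\mathcal R(T)\le C\sqrt{md}\sum_{t=1}^T\eta_t+\frac{2\sqrt{md}}{\eta_T}+5 .$$
By (4), $\sum_t\eta_t\le2\sqrt T$ and $1/\eta_T=O(\sqrt T+\log d)$. ∎

## 5 Analysis on the Co-Selection Walk

### 5.1 Proof of Theorem 1

The idea is to connect two independent copies of $A$ through a third basis. The third basis shares $m-1$ elements with one copy and a prescribed element with the other.

Write $V(A)=\sum_{i\in A}(x_i-\bar x(A))^2$ and $v=\mathbb E[V(A)]$. Let $Y'$ be an independent copy of $Y$, and set
$$A=A(Y),\qquad A'=A(Y'),\qquad B=A(Y\vee Y').$$
Let $A^j$ be the basis obtained from $Y$ after replacing $Y_j$ by $Y'_j$. Define the events
$$\mathcal E_j=\{j\in B,\ Y_j<Y_j'\},\qquad\mathcal E_j^\circ=\{j\in B,\ Y_j>Y'_j\}.$$
We use three facts.

(a) Almost surely, $\sum_j(\mathbf 1_{\mathcal E_j}+\mathbf 1_{\mathcal E_j^\circ})=m$.

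(b) By (G1), $j\in A'$ on $\mathcal E_j$, and $j\in A$ on $\mathcal E_j^\circ$.

(c) Exchanging $Y_j$ and $Y'_j$ preserves the law of $(Y,Y')$ and leaves $B$ unchanged. Hence $\mathbb E[\mathbf 1_{\mathcal E_j}g(A^j)]=\mathbb E[\mathbf 1_{\mathcal E_j^\circ}g(A)]$ for every function $g$.

For a family of random variables $\xi=(\xi_j)_j$, define the seminorm $\|\xi\|_*^2=\mathbb E[\sum_j\mathbf 1_{\mathcal E_j}\xi_j^2]$. By (a) and the symmetry between $Y$ and $Y'$,
$$m\operatorname{Var}[\bar x(A)]=\frac m2\,\mathbb E\bigl[(\bar x(A)-\bar x(A'))^2\bigr]=\|\bar x(A)-\bar x(A')\|_*^2 .$$
For each $j$, split the difference as
$$\bar x(A)-\bar x(A')=\bigl[\bar x(A)-\bar x(A^j)\bigr]+\bigl[\bar x(A^j)-x_j\bigr]+\bigl[x_j-\bar x(A')\bigr].$$

By (b), the third bracket has squared seminorm at most $v$. By (c) and then (b), the second has squared seminorm
$$\mathbb E\Bigl[\sum_j\mathbf 1_{\mathcal E_j^\circ}(\bar x(A)-x_j)^2\Bigr]\le v .$$

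For the first bracket, (G2) provides a set $K\subset A\cap A^j$ of size $m-1\ge1$. Write $A=K\cup\{k\}$. Then $x_k-\bar x(A)=(m-1)(\bar x(A)-\bar x(K))$, so
$$V(A)\ge(x_k-\bar x(A))^2+(m-1)(\bar x(K)-\bar x(A))^2=m(m-1)(\bar x(K)-\bar x(A))^2 .$$
The same holds for $A^j$. Consequently,
$$(\bar x(A)-\bar x(A^j))^2\le\frac{2\,(V(A)+V(A^j))}{m(m-1)} .$$
By (c) and (a), the first bracket has squared seminorm at most $2v/(m-1)\le2v$.

The triangle inequality now gives $m\operatorname{Var}[\bar x(A)]\le(2+\sqrt2)^2v\le12v$, which is (3).

Finally, suppose that $\langle w,x\rangle=0$. Then $\langle x,\Pi x\rangle_w=m\operatorname{Var}[\bar x(A)]$ and $\|x\|_w^2=v+\langle x,\Pi x\rangle_w$. Thus (3) gives $\langle x,\Pi x\rangle_w\le\frac{12}{13}\|x\|_w^2$. ∎

### 5.2 Proof of Lemma 3

In step 1 of a relay, the number of draws is independent of the accepted action. Hence the visited base-arms $J_0,\dots,J_{n-1}$ form a Markov chain with kernel $\Pi$. Given this path, the counts $M_0,\dots,M_{n-1}$ are independent, and
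$$\mathbb E[M_h\mid\text{path}]=1/w_{J_h},\qquad\mathbb E[M_h^k\mid\text{path}]\le k!/w_{J_h}^k\quad(k=2,3).\tag{7}$$

Fix $i$. For a relay started at $j$, let $Z_j=\sum_{h<n}\mathbf 1[J_h=i]M_h$. Let $\mathcal G$ be generated by the played action and its feedback. Then
$$\mathbb E[\hat\ell_i\mid\mathcal G]=\sum_{h<n}\sum_ju_j\frac{\Pi^h(j,i)}{w_i},\qquad\operatorname{Var}[\hat\ell_i\mid\mathcal G]=\frac1n\sum_ju_j^2\operatorname{Var}[Z_j].\tag{8}$$

**Part 1.** Reversibility gives $w_j\Pi^h(j,i)=w_i\Pi^h(i,j)$. By (2) and (8),
$$\mathbb E[\hat\ell]=\sum_{h<n}\Pi^h\bigl(\mathbf 1+(I-\Pi)\ell\bigr)=n\mathbf 1+\ell-\Pi^n\ell .$$

**Part 2.** We bound the conditional mean and the conditional variance separately. Put $\rho=12/13$ and $g_h(j)=\Pi^h(j,i)/w_i-1/m$. Then
$$\mathbb E[\hat\ell_i-b\mid\mathcal G]=\sum_{h<n}\langle u,g_h\rangle .$$
The term $h=0$ equals $u_i/w_i-\frac1m\sum_ju_j$, and its $L^2$ norm is at most $4/\sqrt{w_i}$.

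We have $\langle w,g_1\rangle=0$. Since $\Pi(j,i)\le1/m$ for every $j$,
$$\|g_1\|_w^2\le\sum_jw_j\frac{\Pi(j,i)^2}{w_i^2}\le\frac1{mw_i}.$$
For $h\ge1$ we have $g_h=\Pi^{h-1}g_1$. Cauchy–Schwarz over the $m$ played base-arms and Theorem 1 give
$$\mathbb E[\langle u,g_h\rangle^2]\le4m\|g_h\|_w^2\le4\rho^{2(h-1)}/w_i .$$
By Minkowski's inequality, $\mathbb E[\hat\ell_i-b\mid\mathcal G]$ has $L^2$ norm at most $30/\sqrt{w_i}$.

For the conditional variance, stationarity gives $\sum_jw_j\mathbb E[Z_j]=n$. The spectral decomposition gives $\Pi^k(i,i)\le w_i/m+\rho^k$. Hence, by (7),
$$\sum_jw_j\mathbb E[Z_j^2]\le\frac{2n}{w_i}+\frac2{w_i}\sum_{h<h'<n}\Pi^{h'-h}(i,i)\le\frac{26n}{w_i}+\frac{n^2}m .$$
It follows that
$$\sum_jw_j\operatorname{Var}[Z_j]\le\sum_jw_j\mathbb E[(Z_j-n/m)^2]\le26n/w_i .$$
Since $\mathbb E[u_j^2]\le4w_j$, the conditional variance in (8) has expectation at most $104/w_i$. Altogether, $\mathbb E[(\hat\ell_i-b)^2]\le1004/w_i$.

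**Part 3.** Given $\mathcal G$, the estimate $\hat\ell_i$ is at most a sum of independent nonnegative variables $\zeta=2Z/n$, one for each relay. Let $N\le n$ be the number of visits of a relay to $i$. For $w_i\ge3/4$ and $k\le3$, (7) and Minkowski's inequality give
$$\mathbb E[\zeta^k]\le C\,\mathbb E[(N/n)^k]\le C\,\mathbb E[N]/n .$$
Let $\kappa_k$ be the sum of $\mathbb E[\zeta^k]$ over all relays. Since $\Pi^h(j,i)\le1/m$ for $h\ge1$,
$$\kappa_k\le C\sum_{h<n}\sum_{j\in A}\Pi^h(j,i)\le Cn .$$
Expanding the cube gives $\mathbb E[\hat\ell_i^3\mid\mathcal G]\le\kappa_3+3\kappa_1\kappa_2+\kappa_1^3\le Cn^3$.

**Part 4.** The expected number of draws is
$$n\sum_{h<n}\sum_{i,j}w_j\frac{\Pi^h(j,i)}{w_i}=dn^2 .\qquad∎$$

## 6 Regret Bound for Stochastic Bandits

We use the self-bounding technique (Wei and Luo, 2018; Zimmert and Seldin, 2021). Fix a round and let $W=\sum_{k\notin A^*}w_k$, so that $\mathbb P[A\ne A^*]\le W$. For $k\notin A^*$, let $\Gamma_k\subset A^*$ be the set for which $\Gamma_k\cup\{k\}$ is the fundamental circuit of $k$. Put
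$$\underline\lambda_k=\lambda_k-\max_{j\in\Gamma_k}\lambda_j .$$

### 6.1 Regret Lower Bounds

For every basis $A$ there is a bijection $\pi:A\setminus A^*\to A^*\setminus A$ such that each $A^*-\pi(k)+k$ is a basis (Brualdi, 1969). Thus $\mu_k-\mu_{\pi(k)}\ge\Delta_k$, and
$$\mathcal R(T)\ge\sum_{t=1}^T\sum_{k\notin A^*}\Delta_k\,\mathbb E[w_{t,k}].\tag{9}$$

**Lemma 11.** *If $W\le1/4$, then every $k\notin A^*$ satisfies $w_k\ge S(\underline\lambda_k)/18$ and $Q_k\le\sqrt{18w_k}$.*

*Proof.* Let $j_0$ maximize $\lambda_j$ over $\Gamma_k$. Suppose that $A=A^*$, and let $z=\theta_k-\lambda_k$. Every base-arm with score at least $z$ is spanned by $\{j\in A^*:Y_j\ge z\}$. By the definition of $\theta_k$, this set spans $k$, so it contains $\Gamma_k$. Thus $z\le Y_{j_0}$, that is, $\theta_k\le\underline\lambda_k+r_{j_0}$.

The event $\{A=A^*,\ r_{j_0}\le2\}$ has probability at least $1/2$. By (5) and (6),
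$$w_k\ge\tfrac12S(\underline\lambda_k+2)\ge S(\underline\lambda_k)/18 .$$
On the other hand, $r\ge0$ implies $\theta_k\ge\underline\lambda_k$ always. Hence $Q_k\le S(\underline\lambda_k)^{1/2}\le\sqrt{18w_k}$. ∎

### 6.2 Regret for the Optimal Action

**Lemma 12.** *If $W\le1/4$, then every $i\in A^*$ satisfies*
$$\mathbb E[\delta_i(y_i)\mid\text{past}]\le CW(\eta^2+\eta^3n^3).$$

*Proof.* Every circuit containing $i$ contains some $k\notin A^*$ with $i\in\Gamma_k$. Otherwise its other elements would all lie in the span of $A^*\setminus\{i\}$, and so would $i$. For each such $k$ we have $\lambda_k-\lambda_i\ge\underline\lambda_k$. A union bound, (6) and Lemma 11 give, for $s\ge0$,
$$\mathbb P[\theta_i>-s]\le\sum_{k\notin A^*}S(\underline\lambda_k-s)\le18(1+s)^2W .$$

If $|y_i|\le1$, use (5), the bound $f\le2$, and the fact that $f$ vanishes on $(-\infty,0]$. These give
$$\delta_i(y_i)\le4y_i^2\,\mathbb P[\theta_i>-2]\le CWy_i^2 .$$
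If $y_i>1$, then
$$\delta_i(y_i)\le y_i\bigl(1-\phi_i(\lambda+2y_ie_i)\bigr)\le y_i\,\mathbb P[\theta_i>-2y_i]\le CWy_i^3 ,$$
where the probability is over $\theta_i$ only. Since $w_i\ge3/4$ and $y_i\le\eta\hat\ell_i$, parts 2 and 3 of Lemma 3 complete the proof. ∎

### 6.3 Proof of Theorem 5

The term $t=1$ of Lemma 7 is $O(\sqrt{md}\log d)=O(md)$. For $t\ge2$ we have $\eta_t\le t^{-1/2}$ and $\eta_t^{-1}-\eta_{t-1}^{-1}\le Ct^{-1/2}$. Put
$$\gamma_t=\sqrt{md/t}+m\,t^{-3/4}\log^3d .$$
Then $m(\eta_t+\eta_t^2n_t^3)\le C\gamma_t$.

Apply Lemmas 8–10 when $W_t>1/4$, and Lemmas 9–12 when $W_t\le1/4$. For a universal constant $C_0$, we obtain
$$\mathcal R(T)\le C_0\sum_{t=1}^T\mathbb E\Bigl[\sum_{k\notin A^*}\sqrt{\frac{w_{t,k}}t}+(W_t\wedge1)\gamma_t\Bigr]+O(md).$$
Double this inequality and subtract (9). Half of (9) is set against each of the two terms, using $\sum_k\Delta_kw_{t,k}\ge\Delta(W_t\wedge1)$ for the second. This gives
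$$\mathcal R(T)\le\sum_{t=1}^T\sum_{k\notin A^*}\max_{p\ge0}\Bigl(2C_0\sqrt{\frac pt}-\frac{\Delta_kp}2\Bigr)+\sum_{t=1}^\infty\Bigl(2C_0\gamma_t-\frac\Delta2\Bigr)^++O(md).$$

Each maximum equals $2C_0^2/(\Delta_kt)$. The first sum is therefore $O(\sum_k\log T/\Delta_k+d/\Delta)$.

For $q\in(0,1)$ and $B,\epsilon>0$, we have
$$\sum_{t\ge1}(Bt^{-q}-\epsilon)^+\le\frac{B^{1/q}\epsilon^{1-1/q}}{1-q}.$$
Applying this with $q=1/2$ and $q=3/4$ bounds the second sum by
$$O\Bigl(\frac{md}\Delta+\frac{m^{4/3}\log^4d}{\Delta^{1/3}}\Bigr)=O\Bigl(\frac{md}\Delta\Bigr).\qquad∎$$

## 7 Conclusion

On every matroid of rank at least two, FTPL with Fréchet or Pareto perturbations keeps its BOBW guarantee when it observes only loss differences. The action rule needs no change, because independent perturbations already make the co-selection graph an expander. The costs are a factor $\log^2(dt)$ in resampling and an additive $\sqrt{md}\log d$ in adversarial regret.

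We have not optimized the constants. It remains open whether the resampling overhead can be removed, and whether $\rho(\Pi)=O(1/\sqrt m)$ holds for all matroids.

## Appendix A. Proof of Lemma 8

The proof combines the threshold argument of Bollobás and Thomason (1987) with the sampling argument of Karger et al. (1995). Relabel the base-arms so that $\lambda_1\le\dots\le\lambda_d$. Fix $i$, and let $\mathbb P'$ and $\mathbb E'$ denote conditioning on $(r_j)_{j>i}$.

For $z>0$, let $R(z)=\{j\ne i:r_j\ge z-(\lambda_i-\lambda_j)\}$. Then $\theta_i<z$ exactly when $R(z)$ does not span $i$.

Both distributions satisfy $F(x/\sqrt k)\le F(x)^k$ for integers $k\ge1$. Hence, for $j<i$,
$$F\Bigl(\frac z{\sqrt k}-(\lambda_i-\lambda_j)\Bigr)\le F\Bigl(\frac{z-(\lambda_i-\lambda_j)}{\sqrt k}\Bigr)\le F\bigl(z-(\lambda_i-\lambda_j)\bigr)^k .$$
The elements $j>i$ of $R(z)$ are fixed under $\mathbb P'$ and also belong to $R(z/\sqrt k)$. So $R(z/\sqrt k)$ stochastically contains the union of $k$ independent copies of $R(z)$. This gives
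$$\mathbb P'[\theta_i<z/\sqrt k]\le\mathbb P'[\theta_i<z]^k .$$

Let $\xi=1/(\theta_i\vee1)$. Then $\mathbb P'[\xi>\sqrt k\,x]\le\mathbb P'[\xi>x]^k$ for all $x>0$. For $x=2\mathbb E'[\xi]$, Markov's inequality bounds the right-hand side by $2^{-k}$. Therefore
$$\mathbb E'[\xi^3]\le C(\mathbb E'[\xi])^3\le C\,\mathbb E'[\xi^2]\,\mathbb E'[\xi].$$
By (6), $\xi^2/2\le X_i\le\xi^2$. Hence $\mathbb E'[X_i^{3/2}]\le C\,\mathbb E'[X_i]\,\mathbb E'[\sqrt{X_i}]$.

Now define
$$\theta_i^\circ=\max_{\text{circuits }\Gamma:\ i\in\Gamma\subset[i]}\ \min_{j\in\Gamma\setminus\{i\}}r_j,\qquad X_i^\circ=S(\theta_i^\circ).$$
We have $\theta_i\ge\theta_i^\circ$, and $X_i^\circ$ is independent of $(r_j)_{j\ge i}$. Thus $\mathbb E'[\sqrt{X_i}]\le\mathbb E[\sqrt{X_i^\circ}]$, and $Q_i\le C\,\mathbb E[\sqrt{X_i^\circ}]$.

For $x\in(0,1)$ and $z=S^{-1}(x)$,
$$x\sum_i\mathbb P[X_i^\circ>x]=\sum_i\mathbb P\bigl[r_i\ge z,\ i\notin\operatorname{span}\{j<i:r_j\ge z\}\bigr]=\mathbb E[\operatorname{rank}\{j:r_j\ge z\}]\le m .$$
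Consequently,
$$\sum_i\mathbb E\bigl[\sqrt{X_i^\circ}\bigr]\le\int_0^1\frac{d\wedge(m/x)}{2\sqrt x}\,\mathrm dx\le2\sqrt{md}.\qquad∎$$

## Appendix B. Proof of Proposition 2

Let $k=\lceil\sqrt m\rceil\le m$.

**Upper bound.** Let $x_{(p)}$ be the value of $x$ at the base-arm with the $p$-th highest score. Put
$$G_h=\sum_{p\le h}x_{(p)},\qquad H=\frac1k\sum_{h=m-k}^{m-1}G_h,\qquad U=\sum_{i\in A}x_i^2 .$$
Then $\mathbb E[U]=\|x\|_w^2$, and
$$|G_m-H|\le\sum_{p=m-k+1}^m|x_{(p)}|\le\sqrt{kU}.$$

Let $H_{-i}$ be $H$ computed with base-arm $i$ deleted. If $i$ has position $p$, the deletion changes $G_h$ by $x_{(h+1)}-x_i$ for $h\ge p$, and leaves it unchanged for $h<p$. Hence
$$|H-H_{-i}|\le\mathbf 1[i\in A]\bigl(|x_i|+\sqrt{U/k}\bigr).$$
Since $H_{-i}$ does not depend on $Y_i$, the Efron–Stein inequality gives
$$\operatorname{Var}[H]\le\sum_i\mathbb E[(H-H_{-i})^2]\le\bigl(1+\sqrt{m/k}\bigr)^2\|x\|_w^2 .$$
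Therefore
$$\operatorname{Var}[G_m]\le\bigl(1+\sqrt{m/k}+\sqrt k\bigr)^2\|x\|_w^2\le12\sqrt m\,\|x\|_w^2 .$$
For $\langle w,x\rangle=0$ we have $\langle x,\Pi x\rangle_w=\operatorname{Var}[G_m]/m$, which proves the upper bound.

**Lower bound.** Let $\lambda_i=0$ for $i\le k$ and $\lambda_i=\sqrt{d/m}$ for $i>k$, and let $d\to\infty$. For every fixed $z$ we have $(d-k)S(z+\sqrt{d/m})\to m$.

Condition on the first $k$ scores. The number of other scores above all of them converges in law to $N\sim\mathrm{Poisson}(m)$. The probability that another score lies between two of them tends to zero. Hence $|A\cap[k]|$ converges in law to $k\wedge(m-N)^+$.

This limit equals $0$ when $N\ge m$, and equals $k$ when $N\le m-k$. Both events have positive probability for every $m$. By the central limit theorem, these probabilities are bounded below uniformly in $m$. For large $d$, it follows that $\operatorname{Var}|A\cap[k]|\ge ck^2$.

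Let $x$ be the indicator of $[k]$, centered so that $\langle w,x\rangle=0$. Then $\|x\|_w^2\le k$, and so $\rho(\Pi)\ge ck/m\ge c/\sqrt m$. ∎

If the selections were pairwise negatively correlated, we would have $\operatorname{Var}|A\cap[k]|\le k$. The example exceeds this by a factor of order $\sqrt m$.

## Appendix C. Complexity of RGR for $m$-Sets

Let $\sigma_i$ be the position of $\lambda_i$ in increasing order. Base-arm $i$ can be selected only if $r_i$ is among the $m$ largest of $\{r_j:\sigma_j\le\sigma_i\}$. This event has probability $p_i=1\wedge(m/\sigma_i)$. Chen et al. (2026, Section 2.3) sample $r$ conditioned on it, and compute the resulting action, in $O(d)$ time.

Use these conditional draws in step 1 of Algorithm 1, and replace $M$ by $M/p_J$ in step 2. The accepted action has the same law as before. The number of draws is geometric with parameter $w_J/p_J$, so the rescaled count satisfies (7). Parts 1–3 of Lemma 3, and hence all regret bounds, are unchanged.

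The expected number of draws becomes
$$n^2\sum_ip_i\le n^2m\bigl(1+\log(d/m)\bigr),$$
which gives the running time stated in Section 2.3.
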